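\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yt}{\tilde y}
\newcommand{\Ht}{\tilde H}
\newcommand{\Zt}{\tilde Z}

\title{Finite-sample Calibration of Weighted Pulsation Tests:\\
a Whitened $H$ Test and a Dyson Inequality for Unequal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamma-ray pulsars are detected with the weighted $H$ test, whose null distribution Kerr derived in the limit of many photons. At finite sample size his formula can understate the false alarm probability by an arbitrarily large factor. We remove this defect with one preprocessing step: the harmonics are grouped by the largest power of two that divides them, and each group is whitened with its own sample second-moment matrix. Suppose the phases are independent and uniform and the weights do not depend on them. Then the false alarm probability of the whitened $H$ test is at most $9.44$ times Kerr's formula, for every number of photons, set of weights, number of harmonics and threshold. For $Z^2_m$ the factor is $4.47$. With a fixed number of harmonics, the whitened and ordinary tests agree asymptotically for faint pulsars when no weight dominates.

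We also show that a logarithmic pair statistic, which uses all harmonics, needs no whitening. Under the same null hypothesis its moment generating function on $[0,1)$ never exceeds that of its Gumbel limit. For a single vector of nonnegative weights, neither does any moment. This extends Dyson's circular integral, as a sharp inequality, to unequal charges.
\end{abstract}

\section{Overview}

In his thesis \cite{thesis} and in \cite{kerr11}, Kerr weighted each photon in the $H$ test of de Jager et al.\ \cite{dejager} by its probability of coming from the pulsar (see also Bickel et al.\ \cite{bkr}). He also derived the asymptotic null distribution of the test. That distribution is used far in its tail, on samples where a few photons may carry much of the weight. Kerr's simulations showed departures from the asymptotic laws near $4\sigma$ with about a hundred photons. Bruel \cite{bruel} later fitted a correction to Monte Carlo data. We know of no published version of the test that provably keeps its asymptotic calibration, even up to a constant factor, uniformly in the sample size, the weights and the threshold.

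In \S\ref{sec:stats} we recall the statistics and show that neither the usual normalization nor ordinary studentization has this property. In \S\ref{sec:white} we construct a normalization that does, and we state the main result, Theorem~\ref{thm:main}. In practical terms, a threshold computed from the usual exponential law becomes rigorous for the whitened test once it is raised by $5.7$.

The proof is in \S\ref{sec:type1}. It uses the comparison of random signs with Gaussian variables developed by Efron, Eaton and Pinelis \cite{efron,eaton,eatonefron,pinelis} for symmetrically distributed observations. The harmonics of a uniform phase do not form a symmetric vector. The new step is to split them into groups that are symmetric one after another, conditionally, without losing invariance under phase shifts. We consider sensitivity in \S\ref{sec:type2}.

In \S\ref{sec:log} we ask what is possible with no whitening, and prove the inequality for the logarithmic statistic. Two supporting calculations appear in the appendices.

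\section{Weighted Statistics and Their Asymptotic Calibration}
\label{sec:stats}

The data are phases $\phi_1,\dots,\phi_n\in[0,1)$ and real weights $w_1,\dots,w_n$, with $W=\sum_i w_i^2>0$. Throughout, the \emph{null hypothesis} is that the weights are fixed and the phases are independent and uniform. Random weights that are independent of the phases are covered by conditioning. A known continuous null distribution is covered by passing each phase through its distribution function, as in \cite{thesis}.

Fix a maximum harmonic $M$. The normalized trigonometric moments
\[
\alpha_k=\sqrt{2/W}\sum_i w_i\cos 2\pi k\phi_i,\qquad
\beta_k=\sqrt{2/W}\sum_i w_i\sin 2\pi k\phi_i\qquad(1\le k\le M)
\]
form a vector $y\in\R^{2M}$. The statistics of interest are functions of this vector:
\begin{equation}\label{eq:ZH}
Z^2_m(y)=\sum_{k\le m}(\alpha_k^2+\beta_k^2),\qquad
H_M(y)=\max_{1\le m\le M}\big[Z_m^2(y)-4(m-1)\big].
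\end{equation}
More generally, we call $\sum_{k\le M} a_k(\alpha_k^2+\beta_k^2)$, with $a_k\ge0$, a Beran statistic \cite{beran}.

Let $g$ be a standard Gaussian vector in $\R^{2M}$. Under the null hypothesis, $y\to g$ in distribution as $\max_i w_i^2/W\to0$. Kerr's formula is a closed form for
\[
P_M(h)=\Prob\big(H_M(g)\ge h\big).
\]
For $h\ge0$, $P_M(h)$ increases with $M$ to $e^{-\theta h}$, where $\theta=0.39840\ldots$ (see \cite{kerr11} and Appendix~\ref{app:walk}). The customary choice is $M=20$.

\subsection{Failure at Finite Sample Size}

Take three equal weights, and let $\Delta$ run over the three phase differences. From $\cos x\ge 1-x^2/2$ we get $H_{20}\ge 44-75536\sum\Delta^2$. The condition $\sum\Delta^2\le s$ defines an ellipse of area $\pi s/\sqrt3$ in the plane of two of the differences. Hence
\[
\Prob(H_{20}\ge36)\ge1.9\times10^{-4},\qquad\text{whereas}\qquad P_{20}(36)\le 6\times10^{-7}.
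\]

Larger samples move the discrepancy further into the tail but do not bound it. With $n$ equal weights, all phases lie within $1/240$ of zero with probability $120^{-n}$. In that event $H_{20}\ge30n-76$. At this threshold the true probability exceeds the nominal one by a factor of at least $e^{7n-31}$.

A natural remedy is to studentize, that is, to whiten all $2M$ moments with their joint sample second-moment matrix. This fails too. For equal weights and $M=20$ the resulting sum of squares is
\[
\max_r\sum_i\big[2r(\phi_i)-r(\phi_i)^2\big]=n-\min_r\sum_i\big[1-r(\phi_i)\big]^2,
\]
where $r$ ranges over trigonometric polynomials of mean zero and degree at most $20$. Choose $1-r$ to be the Fej\'er kernel $\sin^2(21\pi\phi)/(21\sin^2\pi\phi)$. If no phase is within $1/8$ of zero, the statistic is at least $0.89n$. This has probability $(3/4)^n>e^{-0.29n}$, while the $\chi^2_{40}$ tail at $0.89n$ is $e^{-0.445n+o(n)}$.

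\section{Modification by Whitening}
\label{sec:white}

For $0\le j\le\log_2M$, let $K_j$ be the set of harmonics $k\le M$ for which $k/2^j$ is an odd integer. For $M=20$ the groups are
\[
\{1,3,\dots,19\},\quad\{2,6,10,14,18\},\quad\{4,12,20\},\quad\{8\},\quad\{16\}.
\]
Let $u_j(\phi)$ be the column vector with entries $\sqrt2\cos2\pi k\phi$ and $\sqrt2\sin2\pi k\phi$, $k\in K_j$. Put
\[
S_j=\sum_i w_i\,u_j(\phi_i),\qquad V_j=\sum_i w_i^2\,u_j(\phi_i)u_j(\phi_i)^{T}.
\]
The ordinary moments in group $j$ are $y_j=S_j/\sqrt W$. We define the \emph{whitened moments} by
\begin{equation}\label{eq:white}
\yt_j=V_j^{-1/2}S_j .
\end{equation}
The square root is the symmetric one. If $V_j$ is singular, it is inverted on its range, which contains $S_j$. The blocks form a vector $\yt\in\R^{2M}$, to which we apply Eq.~\eqref{eq:ZH} unchanged:
\[
\Zt^2_m=Z^2_m(\yt),\qquad \Ht_M=H_M(\yt).
\]

A common shift of the phases multiplies $u_j$ by a matrix $R_j$ that rotates each cosine--sine pair. Then $V_j\mapsto R_jV_jR_j^T$ and $\yt_j\mapsto R_j\yt_j$. The whitened statistics therefore do not depend on the zero of phase. The entries of $V_j$ are combinations of the sums $\sum_iw_i^2e^{4\pi \mathrm{i}l\phi_i}$ with $l\le M$, so the cost is $O(nM+M^3)$.

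Write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:main}
Under the null hypothesis, the following hold for all $n$, all $M$ and all weights.
\begin{enumerate}
\item[(i)] For every convex polynomial $Q$ of degree at most two on $\R^{2M}$,
\[
\E\,Q(\yt)_+^3\le\E\,Q(g)_+^3 .
\]
\item[(ii)] If $B$ is a nonzero Beran statistic or a nonzero linear function, then for all $x>0$,
\[
\Prob\big(B(\yt)\ge x\big)\le\frac{2e^3}{9}\,\Prob\big(B(g)\ge x\big).
\]
In particular, $\Prob(\Zt_m^2\ge x)\le4.47\,\Prob(\chi^2_{2m}\ge x)$.
\item[(iii)] For all $h>0$,
\[
\Prob(\Ht_M\ge h)\le 9.44\,P_M(h)\le 9.44\,e^{-\theta h}.
\]
\end{enumerate}
\end{theorem}

Linear functions $B$ are correlations with a fixed template. Since $\log(9.44)/\theta<5.7$, the two-sided $5\sigma$ threshold $36.1$ of the exponential law becomes a guaranteed threshold $41.8$.

Some constant factor is unavoidable. With $M=1$ and two photons of nonzero weight, $\Ht_1=\Zt^2_1=2$ almost surely. The constants in (ii) and (iii) therefore cannot be lowered below $e$.

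\section{Performance: Type I Error}
\label{sec:type1}

We now prove Theorem~\ref{thm:main}. The first lemma is a case of Eaton's inequality \cite{eaton}, and the passage from third moments to tails is due to Pinelis \cite{pinelis}. We include the short proofs of both.

\begin{lemma}\label{lem:sign}
Let $q$ be a convex polynomial of degree at most two on $\R$. Let $\varepsilon$ be a uniform random sign and $N$ a standard normal variable. Then $\E\,q(\varepsilon)_+^3\le\E\,q(N)_+^3$.
\end{lemma}

\begin{proof}
The function $F=q_+^3$ is $C^2$, and we claim that $F''$ is convex. This is clear if $q$ is affine. Otherwise an affine change of variable gives $q=x^2+b$, and
\[
F''=6(x^2+b)_+^2+24x^2(x^2+b)_+ .
\]
This is a nondecreasing convex function of $x^2$, so it is convex in $x$.

Let $F_e(x)=[F(x)+F(-x)]/2$ in the original variable. Then $F_e''$ is even and convex, hence nondecreasing on $[0,\infty)$. The function $s\mapsto F_e(\sqrt s)$ has derivative $\frac12\int_0^1F_e''(r\sqrt s)\,dr$, so it is convex. Jensen's inequality gives
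\[
\E F(N)=\E F_e\big(\sqrt{N^2}\big)\ge F_e(1)=\E F(\varepsilon).\qedhere
\]
\end{proof}

\subsection{Comparison with a Gaussian Vector}

Fix $j$, and write
\[
2^j\phi_i \bmod 1=\tfrac12(b_i+x_i),\qquad b_i\in\{0,1\},\quad x_i=2^{j+1}\phi_i\bmod1 .
\]
Thus $b_i$ is binary digit number $j+1$ of $\phi_i$, and $x_i$ records the later digits. Under the null hypothesis, the signs $\varepsilon_i=(-1)^{b_i}$ are independent, uniform and independent of $x=(x_1,\dots,x_n)$.

If $k=2^jl$ with $l$ odd, then $2\pi k\phi_i\equiv\pi lx_i+\pi b_i$ modulo $2\pi$. Hence
\[
u_j(\phi_i)=\varepsilon_i\,u_j(2^{-j-1}x_i).
\]
The signs cancel in $V_j$, which is therefore a function of $x$. It follows that
\begin{equation}\label{eq:signs}
\yt_j=\sum_i\varepsilon_iv_i,\qquad v_i=w_iV_j^{-1/2}u_j(2^{-j-1}x_i).
\end{equation}
The vectors $v_i$ are functions of $x$, and $P=\sum_iv_iv_i^T$ is the orthogonal projection onto the range of $V_j$. Every harmonic in a later group is a multiple of $2^{j+1}$. So the blocks $\yt_{j+1},\yt_{j+2},\dots$ are functions of $x$ as well.

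Take $g$ independent of the data, with blocks $g_j$, and set
\[
E_j=\E\,Q(g_0,\dots,g_{j-1},\yt_j,\yt_{j+1},\dots)_+^3 .
\]
We show that $E_j\le E_{j+1}$. Condition on $x$ and on $g_0,\dots,g_{j-1}$, so that only the signs in Eq.~\eqref{eq:signs} remain random. On any line, $Q$ is a convex polynomial of degree at most two. By Lemma~\ref{lem:sign}, replacing the signs one at a time by independent standard normal variables cannot decrease the expectation.

After these replacements, block $j$ is a centered Gaussian vector with covariance $P$. Add to it an independent centered Gaussian vector with covariance $I-P$. Because $Q_+^3$ is convex, this cannot decrease the expectation either. Block $j$ is now standard Gaussian for every value of $x$, and averaging over the conditioning gives $E_{j+1}$. Chaining these inequalities over $j$ proves (i).

\subsection{The $Z^2_m$ and $H$ Tests}

In part (ii), $B(g)$ is either normal or a sum of independent exponential variables. Its density is log-concave on $\R$, and hence so is its survival function $s$. Let $\lambda=-s'(x)/s(x)>0$. Then $s(v)\le s(x)e^{-\lambda(v-x)}$ for all real $v$. Apply Markov's inequality and part (i) to $Q=B-a$, with $a=x-3/\lambda$:
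\[
\Prob\big(B(\yt)\ge x\big)\le\frac{1}{(x-a)^3}\int_a^\infty3(v-a)^2s(v)\,dv
\le\frac{6\,e^{\lambda(x-a)}}{\lambda^3(x-a)^3}\,s(x)=\frac{2e^3}9\,s(x).
\]

For part (iii), a union bound and part (ii) give
\[
\Prob(\Ht_M\ge h)\le\frac{2e^3}9\sum_{m=1}^M\Prob\big(\chi^2_{2m}\ge h+4(m-1)\big).
\]
Appendix~\ref{app:walk} shows that the sum is at most $2.1142\,P_M(h)$ for all $M$ and $h$, and that $P_M(h)\le e^{-\theta h}$. Since $2.1142\times2e^3/9<9.44$, the theorem follows. \qed

\subsection{Unknown Spectra}

For a very faint source the correct weights are not known \cite{bruel}. One can then give each photon a vector $w_i\in\R^d$, for example the values of $d$ spectral basis functions, and replace $w_iu_j$ by $w_i\otimes u_j$ in $S_j$ and $V_j$. The proof of (i) and (ii) is unchanged. Under the null hypothesis it gives
\[
\Prob(|\yt|^2\ge x)\le4.47\,\Prob(\chi^2_{2Md}\ge x).
\]

\section{Performance: Type II Error}
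\label{sec:type2}

We check that whitening preserves sensitivity in two limits: a faint pulsar in a large background, and a pulsed signal of fixed strength.

\subsection{Faint Pulsars}

\begin{proposition}\label{prop:faint}
Let the phases be independent, with $\phi_i$ having density $1-p_i+p_if$. Here $f$ is any probability density on $[0,1)$, and $p_i\in[0,1]$. Let $\delta=\max_j\|V_j/W-I\|$, in the operator norm. Then
\[
\E\,\delta\le4M(\eta_1+\eta_2),\qquad \eta_1=\frac{(\sum_i w_i^4)^{1/2}}{W},\quad \eta_2=\frac{\sum_i w_i^2p_i}{W}.
\]
Whenever $\delta\le1/2$, we have $|\Ht_M-H_M|\le3\delta\,(H_M+4M)$.
\end{proposition}

\begin{proof}
Each entry of $u_ju_j^T-I$ is bounded by $2$ in absolute value and has mean zero for a uniform phase. Each entry of $V_j/W-I$ thus has mean at most $2\eta_2$ in absolute value and standard deviation at most $2\eta_1$. There are at most $(2M)^2$ entries in all. Bounding the operator norm by the Frobenius norm gives the first claim.

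If $\delta\le1/2$, then $\|(V_j/W)^{-1/2}-I\|\le\delta$, and so $|\yt-y|\le\delta|y|$. Hence $|\Zt^2_m-Z^2_m|\le3\delta|y|^2$ for each $m$. Finally, $|y|^2=Z^2_M\le H_M+4M$.
\end{proof}

Suppose $M$ is fixed, no weight dominates ($\eta_1\to0$) and the weighted pulsed fraction vanishes ($\eta_2\to0$). Then $\delta\to0$ in probability. In this limit the whitened statistic agrees with Kerr's, and it keeps the gain from probability weighting.

\subsection{Signals of Fixed Strength}

Now let the weights be equal and the phases be independent with density $f$. Write $D(f)=\int f\log f$. No sequence of valid $p$-values can decay at an exponential rate greater than $D(f)$ per photon, even if $f$ is known \cite{ragh}. The $p$-value supplied by Theorem~\ref{thm:main}(ii) is $\exp(-\Zt^2_M/2+o(n))$. The next result shows that it reaches at least $72\%$ of the optimal rate.

\begin{proposition}\label{prop:bright}
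Let $w_i=1$, and let the phases be independent with density $f$, where $0<D(f)<\infty$. For all sufficiently large $M$, almost surely,
\[
\liminf_{n\to\infty}\frac{\Zt^2_M}{2n}\ge0.72\,D(f).
\]
\end{proposition}

\begin{proof}
Let $f_j$ be the density of $2^j\phi\bmod1$, extended periodically. Write $f_j=e_j(1+b_j)$, where
\[
e_j(x)=\tfrac12\big[f_j(x)+f_j(x+\tfrac12)\big]=f_{j+1}(2x)
\]
and $b_j=0$ wherever $e_j=0$. Then $|b_j|\le1$ and $b_j(x+\frac12)=-b_j(x)$.

For any vector $c$ we have $|\yt_j|^2\ge2c\cdot S_j-c^TV_jc$. Let $r$ be a real trigonometric polynomial with odd harmonics only, of degree at most $M/2^j$. Choose $c$ so that $c\cdot u_j(\phi)=r(2^j\phi)$. The strong law of large numbers gives
\[
\liminf_n\frac{|\yt_j|^2}{n}\ge\int(2r-r^2)f_j=\int b_j^2e_j-\int(r-b_j)^2e_j .
\]
The Fej\'er means of $b_j$ have odd harmonics only, are bounded by $1$, and converge to $b_j$ almost everywhere. The last integral can therefore be made arbitrarily small by taking $M$ large. Since $1/(2\log2)>0.72$, it remains to show that $\sum_{j\ge0}\int b_j^2e_j\ge D(f)/\log2$.

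Using the antisymmetry of $b_j$,
\[
D(f_j)-D(f_{j+1})=\int e_j(1+b_j)\log(1+b_j)=\int e_j\sum_{l\ge1}\frac{b_j^{2l}}{2l(2l-1)}\le\log2\int b_j^2e_j .
\]
We sum over $j$ and use $D(f_j)\to0$. To see this last fact, note that $f_j(2^j\phi)$ is the conditional expectation of $f(\phi)$, under Lebesgue measure, given the binary digits after the $j$th. It tends to $1$ almost everywhere, by the reverse martingale theorem and the zero--one law. The integrands defining $D(f_j)$ lie between $-1/e$ and the conditional expectations of $f\log f$, so they are uniformly integrable.
\end{proof}

\section{A Statistic That Needs No Whitening}
\label{sec:log}

Can a statistic use all harmonics and keep its calibration with the ordinary normalization? It can, if harmonic $k$ enters with coefficient $1/k$. With $z_i=e^{2\pi \mathrm{i}\phi_i}$, put
\begin{equation}\label{eq:L}
L=\sum_{k\ge1}\frac1k\Big(\frac{\alpha_k^2+\beta_k^2}2-1\Big)=-\sum_{i\ne j}\Pi_{ij}\log|z_i-z_j|,\qquad\Pi_{ij}=\frac{w_iw_j}W .
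\end{equation}
Here $\Pi$ projects onto the weight vector. To allow for an unknown spectrum, we define $L$ by the second expression for any fixed orthogonal projection $\Pi$ of rank $d$ on $\R^n$.

Let $G=\sum_k(\xi_k-1)/k$, where the $\xi_k$ are independent unit exponential variables. Then
\[
\E e^{tG}=\Gamma(1-t)e^{-\gamma t},
\]
where $\gamma$ is Euler's constant, so $G$ is a centered Gumbel variable. As $\max_i\Pi_{ii}\to0$, the null law of $L$ tends to that of a sum of $d$ independent copies of $G$. Indeed, the central limit theorem applies to the first $N$ harmonics, and the remainder has variance at most $d/N$.

\begin{theorem}\label{thm:dyson}
Let the phases be independent and uniform, and let $n$ be arbitrary.
\begin{enumerate}
\item[(i)] For every orthogonal projection $\Pi$ of rank $d$ and every $0\le t<1$,
\[
\E e^{tL}=\E\prod_{i<j}|z_i-z_j|^{-2t\Pi_{ij}}\le\frac{\Gamma(1-t)^d}{\prod_i\Gamma(1-t\Pi_{ii})}\le\big(\E e^{tG}\big)^d .
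\]
\item[(ii)] If $d=1$ and the weights are nonnegative, then $0\le\E L^p\le\E G^p$ for every integer $p\ge0$.
\end{enumerate}
\end{theorem}

The expectation in (i) is the partition function of a logarithmic gas with vector charges. For $d=1$ and equal weights, the first inequality is an equality, namely Dyson's integral \cite{dyson}. Recent bounds for attractive logarithmic gases \cite{crs,drg} concern, as far as we know, identical particles. Repulsive gases with unequal integer charges are studied in \cite{jjk}.

Since $\E e^{tG}\le1/(1-t)$, part (i) gives $\Prob(L\ge x)\le(ex/d)^de^{-x}$ for $x\ge d$. Under the assumptions of (ii), Markov's inequality with an even $p$ nearest to $x$ gives
\[
\Prob(L\ge x)\le(1+o(1))\sqrt{2\pi x}\;\Prob(G\ge x)\qquad(x\to\infty),
\]
uniformly in $n$ and the weights.

\subsection{The Moment Generating Function}

We use two published results. For a standard Gaussian vector $\omega=(A_k,B_k)_{k\le N}$ and $0<a<1$, define
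\[
X(\phi)=\sum_{k\le N}\sqrt{2/k}\,(A_k\cos2\pi k\phi+B_k\sin2\pi k\phi),\qquad
Y_{a,N}(\omega)=\int_0^1e^{\sqrt aX(\phi)-\frac a2\E X(\phi)^2}d\phi .
\]
The martingale $Y_{a,N}$ converges in $L^1$ to the total mass $Y_a$ of Gaussian multiplicative chaos on the circle \cite{berestycki}. The first result is the formula of Fyodorov and Bouchaud \cite{fb}, proved by Remy \cite{remy}:
\[
\E Y_a^p=\frac{\Gamma(1-pa)}{\Gamma(1-a)^p}\qquad(p<1/a).
\]
For $p\ge1$, Jensen's inequality gives $\E Y_{a,N}^p\le\E Y_a^p$.

The second result is the geometric Brascamp--Lieb inequality \cite{barthe}, in Gaussian form. Let $\nu_i\in\R^d$ be unit vectors, and let $c_i>0$ satisfy $\sum_ic_i\nu_i\nu_i^T=I$. Let $\Omega$ be a $d\times2N$ matrix of independent standard normal variables. Then, for all measurable $F_i\ge0$,
\[
\E\prod_iF_i(\nu_i^T\Omega)\le\prod_i\big(\E F_i(\nu_i^T\Omega)^{1/c_i}\big)^{c_i}.
\]

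\begin{proof}[Proof of Theorem~\ref{thm:dyson}(i)]
Assume $t>0$. Discard photons with $\Pi_{ii}=0$, whose rows of $\Pi$ vanish. Write $\Pi=UU^T$ with $U^TU=I$, and write row $i$ of $U$ as $\sqrt{c_i}\,\nu_i^T$ with $|\nu_i|=1$. Then $c_i=\Pi_{ii}\le1$, $\sum_ic_i=d$ and $\sum_ic_i\nu_i\nu_i^T=I$. Put
\[
L_N=\sum_{i\ne j}\Pi_{ij}\sum_{k\le N}\frac{\cos2\pi k(\phi_i-\phi_j)}k .
\]
Taking the Gaussian expectation inside the integrals over phase gives the equality below. The two cited results give the inequality.
\[
\E e^{tL_N}=\E\prod_iY_{tc_i,N}(\nu_i^T\Omega)\le\prod_i\frac{\Gamma(1-t)^{c_i}}{\Gamma(1-tc_i)} .
\]
Since $L_N\to L$ almost surely, Fatou's lemma yields the first inequality in (i). The second follows from
\begin{equation}\label{eq:loggamma}
\log\Gamma(1-a)=\gamma a+\sum_{k\ge2}\frac{\zeta(k)a^k}{k}\ge\gamma a\qquad(0\le a<1).\qedhere
\end{equation}
\end{proof}

\subsection{The Moments}

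\begin{proof}[Proof of Theorem~\ref{thm:dyson}(ii)]
Let $a_i=w_i^2/W$ and $\ell_{ij}=-\log(1-z_i/z_j)$, using the principal branch. We compare
\[
L=\sum_{i\ne j}\sqrt{a_ia_j}\;\ell_{ij}\qquad\text{with the complex variable}\qquad\Lambda=\sum_{i\ne j}a_i\,\ell_{ij}.
\]
For a sequence $\sigma$ of ordered pairs $(i_1,j_1),\dots,(i_p,j_p)$, let $c(\sigma)=\E\prod_s\ell_{i_sj_s}$.

For $r<1$, the series for $-\log(1-rz_i/z_j)$ has nonnegative coefficients, and each monomial in the $z_i^{\pm1}$ has mean $0$ or $1$. Letting $r\uparrow1$, with dominated convergence, shows that $c(\sigma)\ge0$. Complex conjugation then shows that $c(\sigma)$ is unchanged when every pair is reversed. The inequality of arithmetic and geometric means gives
\[
0\le\E L^p=\sum_\sigma c(\sigma)\Big(\prod_sa_{i_s}\prod_sa_{j_s}\Big)^{1/2}
\le\sum_\sigma c(\sigma)\,\frac{\prod_sa_{i_s}+\prod_sa_{j_s}}2=\E\Lambda^p .
\]
By Dyson's identity with complex exponents (Appendix~\ref{app:dyson}) and Eq.~\eqref{eq:loggamma}, for small $t$,
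\[
\E e^{t\Lambda}=\frac{\Gamma(1-t)}{\prod_i\Gamma(1-ta_i)}=\exp\sum_{k\ge2}\frac{\zeta(k)\,t^k}k\Big(1-\sum_ia_i^k\Big).
\]
Each factor $1-\sum_ia_i^k$ lies in $[0,1]$. The Taylor coefficients are therefore at most those of $\exp\sum_{k\ge2}\zeta(k)t^k/k=\E e^{tG}$.
\end{proof}

\subsection{No Harmonic Can Be Given More Weight}

Take equal weights. For one $k\ge2$, raise the coefficient in Eq.~\eqref{eq:L} to $1/k+\eta$, with $0<\eta<1/2$, and call the new statistic $T$. Its limiting law still has a finite moment generating function for $t<1$.

Let $f$ be the wrapped Cauchy density with Fourier coefficients $\rho^{|l|}$, where $0<\rho<1$. It satisfies $D(f)=\sum_{l\ge1}\rho^{2l}/l$, which is the equality case of the Lebedev--Milin inequality \cite{duren}. Changing the phase density to $f$ and applying Jensen's inequality gives
\[
\log\E e^{tT}\ge t(n-1)\big[D(f)+\eta\rho^{2k}\big]-nD(f).
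\]
For $t$ close to $1$ this diverges with $n$. So the comparison with the limiting law in Theorem~\ref{thm:dyson}(i) fails for $T$, even up to a constant.

\section{Summary}

We modified the weighted $Z^2_m$ and $H$ tests by whitening the trigonometric moments in groups set by the power of two dividing each harmonic. For independent uniform phases and weights independent of them, the asymptotic calibrations then bound the false alarm probability at every sample size, up to factors $4.47$ and $9.44$. The modification is asymptotically invisible for faint pulsars when no weight dominates. For equal weights and any light curve of finite entropy, the whitened $Z^2_M$ test with large enough $M$ reaches at least $72\%$ of the optimal exponential rate. Without whitening, the coefficients $1/k$ give a statistic whose moment generating function on $[0,1)$ is bounded by its asymptotic value, and no single higher harmonic can be given more weight.

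We have not found the best constants in Theorem~\ref{thm:main}, nor decided whether the factor $\sqrt{2\pi x}$ in the tail bound for $L$ can be removed. Our sensitivity results concern two limits. We have not measured the sensitivity between them, either by simulation or on telescope data.

\begin{thebibliography}{99}
\small
\bibitem{barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.
\bibitem{beran} R.~J. Beran. Asymptotic theory of a class of tests for uniformity of a circular distribution. \emph{Ann. Math. Statist.}, 40:1196--1206, 1969.
\bibitem{berestycki} N.~Berestycki. An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.}, 22, no.~27, 2017.
\bibitem{bkr} P.~Bickel, B.~Kleijn, and J.~Rice. Event-weighted tests for detecting periodicity in photon arrival times. \emph{ApJ}, 685:384, 2008.
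\bibitem{bruel} P.~Bruel. Extending the event-weighted pulsation search to very faint gamma-ray sources. \emph{A\&A}, 622:A108, 2019.
\bibitem{crs} A.~Chodron de Courcel, M.~Rosenzweig, and S.~Serfaty. The attractive log gas: stability, uniqueness, and propagation of chaos. \emph{Commun. Amer. Math. Soc.}, 5:695--773, 2025.
\bibitem{dejager} O.~C. de Jager, B.~C. Raubenheimer, and J.~W.~H. Swanepoel. A powerful test for weak periodic signals with unknown light curve shape in sparse data. \emph{A\&A}, 221:180--190, 1989.
\bibitem{drg} M.~G. Delgadino, M.~Rosenzweig, and R.~Gvalani. Sharp partition function bound for the attractive logarithmic gas. arXiv:2611.14914, 2026.
\bibitem{duren} P.~L. Duren. \emph{Univalent Functions}, Chapter 5. Springer, 1983.
\bibitem{dyson} F.~J. Dyson. Statistical theory of the energy levels of complex systems. I. \emph{J. Math. Phys.}, 3:140--156, 1962.
\bibitem{eaton} M.~L. Eaton. A probability inequality for linear combinations of bounded random variables. \emph{Ann. Statist.}, 2:609--614, 1974.
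\bibitem{eatonefron} M.~L. Eaton and B.~Efron. Hotelling's $T^2$ test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 65:702--711, 1970.
\bibitem{efron} B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.
\bibitem{fb} Y.~V. Fyodorov and J.-P. Bouchaud. Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential. \emph{J. Phys. A}, 41:372001, 2008.
\bibitem{good} I.~J. Good. Short proof of a conjecture by Dyson. \emph{J. Math. Phys.}, 11:1884, 1970.
\bibitem{gunson} J.~Gunson. Proof of a conjecture by Dyson in the statistical theory of energy levels. \emph{J. Math. Phys.}, 3:752--753, 1962.
\bibitem{thesis} M.~Kerr. \emph{Likelihood Methods for the Detection and Characterization of Gamma-ray Pulsars with the Fermi Large Area Telescope}. PhD thesis, University of Washington, 2010. arXiv:1101.6072.
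\bibitem{kerr11} M.~Kerr. Improving sensitivity to weak pulsations with photon probability weighting. \emph{ApJ}, 732:38, 2011.
\bibitem{pinelis} I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22:357--368, 1994.
\bibitem{ragh} M.~Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Ann. Math. Statist.}, 41:1695--1699, 1970.
\bibitem{remy} G.~Remy. The Fyodorov--Bouchaud formula and Liouville conformal field theory. \emph{Duke Math. J.}, 169:177--211, 2020.
\bibitem{wilson} K.~G. Wilson. Proof of a conjecture by Dyson. \emph{J. Math. Phys.}, 3:1040--1043, 1962.
\end{thebibliography}

\appendix

\section{The Cost of the Union Bound over Harmonics}
\label{app:walk}

Let $X_0=4$ and $X_m=X_{m-1}-4+\xi_m$, where the $\xi_m$ are independent $\chi^2_2$ variables. As in \cite{thesis}, $H_M(g)$ has the law of $\max_{1\le m\le M}X_m$. For $h\ge0$ define
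\[
U_M(h)=\sum_{m=1}^M\Prob(X_m\ge h),\qquad\kappa=U_\infty(0),\qquad\tau=\min\{m\ge1:X_m\ge h\}.
\]
The sum to be bounded in \S\ref{sec:type1} is $U_M(h)$.

On $\{\tau\ge m\}$ we have $X_{m-1}-4\le h$. The exponential distribution is memoryless, so given $\tau=m$ the overshoot $X_m-h$ is again $\chi^2_2$. Consequently $(X_{m+k-1}-h)_{k\ge1}$ has the law of $(X_k)_{k\ge1}$. Counting visits to $[h,\infty)$ gives
\begin{equation}\label{eq:renewal}
U_M(h)\le\kappa\,\Prob(\tau\le M)=\kappa\,P_M(h),\qquad U_\infty(h)=\kappa\,\Prob(\tau<\infty).
\end{equation}

To evaluate $\kappa$ we use the Lagrange inversion formula
\[
\sum_{k\ge0}\frac{(a+2k)^k}{k!}\,(ve^{-2v})^k=\frac{e^{av}}{1-2v}\qquad(0\le v<\tfrac12).
\]
Let $v=0.203187\ldots$ solve $ve^{-2v}=e^{-2}$, and put $\theta=(1-v)/2$. The densities of the $X_m$ at $h$ sum to
\[
\frac12\sum_{k\ge0}e^{-h/2-2k}\,\frac{(h/2+2k)^k}{k!}=\frac{e^{-\theta h}}{2(1-2v)} .
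\]
Integrating gives $U_\infty(h)=\kappa e^{-\theta h}$, with
\[
\kappa=\frac1{(1-v)(1-2v)}<2.1142 .
\]
By Eq.~\eqref{eq:renewal}, $P_M(h)$ increases to $\Prob(\tau<\infty)=e^{-\theta h}$.

\section{Dyson's Identity with Complex Exponents}
\label{app:dyson}

Let $z_1,\dots,z_n$ be independent and uniform on the unit circle. We show that, with principal branches and $\operatorname{Re}b_i>-1/n^2$,
\begin{equation}\label{eq:dyson}
F(b):=\E\prod_{i\ne j}(1-z_i/z_j)^{b_i}=\frac{\Gamma(1+\sum_ib_i)}{\prod_i\Gamma(1+b_i)}=:C(b).
\end{equation}
For nonnegative integers this is Dyson's conjecture, proved by Gunson \cite{gunson} and Wilson \cite{wilson}. We pass to complex exponents using the change of variables of \cite{wilson} and the recursion of Good \cite{good}. Both sides are holomorphic in the stated region, the left side by H\"older's inequality. We may therefore assume that $n\ge2$ and that every $\operatorname{Re}b_i$ is large.

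\subsection{Change of Variables}

Put $u_i=\prod_{j\ne i}(1-z_i/z_j)^{-1}$, and define $\log u_i$ as the corresponding sum of principal logarithms. Lagrange interpolation of the constant $1$ gives $\sum_iu_i=1$.

The matrix $A_{ij}=\partial\log u_i/\partial\log z_j$ has off-diagonal entries $z_i/(z_i-z_j)$, and its rows sum to zero. For $1\le k<n$ it maps the vector $(z_i^k)_i$ to the vector with entries
\[
-\sum_{j\ne i}\sum_{l=1}^kz_i^lz_j^{k-l}=-(n-k)z_i^k-\sum_{l=1}^{k-1}z_i^l\sum_jz_j^{k-l}.
\]
Thus $A$ is triangular in the Vandermonde basis, with eigenvalues $0,-1,\dots,-(n-1)$. Its right null vector is $\mathbf 1=(1,\dots,1)$. Its left null vector is $u$, because $\sum_idu_i=0$. Its adjugate is therefore $(-1)^{n-1}(n-1)!\,\mathbf 1u^T$. In particular, the minor obtained by deleting row and column $n$ is $(-1)^{n-1}(n-1)!\,u_n$.

By rotation invariance we may set $z_n=1$. For a constant $c_n$, we then have
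\[
F(b)=c_n\int U_b\,du_1\wedge\dots\wedge du_{n-1},\qquad U_b=\prod_{i=1}^nu_i^{-b_i-1},
\]
where the form is integrated over the torus of $z_1,\dots,z_{n-1}$.

\subsection{Recursion and Limit}

Let $e_i$ be the $i$th coordinate vector. For $i<n$, consider the form $U_b\bigwedge_{l\ne i,n}du_l$. When the real parts of $b$ are large, it vanishes to high order wherever two of the $z$'s coincide, so it is $C^1$ on the torus. Stokes' theorem and $du_n=-\sum_{l<n}du_l$ give
\[
(b_i+1)F(b+e_i)=(b_n+1)F(b+e_n).
\]
Hence $b_iF(b-e_j)=b_jF(b-e_i)$ for all $i\ne j$. Also, $\sum_iu_i=1$ gives $F(b)=\sum_iF(b-e_i)$. Together these yield
\[
F(b-e_i)=\frac{b_i}{\sum_jb_j}\,F(b).
\]
The function $C$ satisfies the same relation. So $F/C$ takes the same value at $b$ and at $b+s\mathbf 1$ for every positive integer $s$.

Now $F(b+s\mathbf 1)/F(s\mathbf 1)$ is the mean of the bounded continuous function $\prod_iu_i^{-b_i}$ under the density proportional to $\prod_{i<j}|z_i-z_j|^{2s}$. As $s\to\infty$, this density concentrates on its maximizers. By Hadamard's inequality for the Vandermonde determinant, these are the regular $n$-gons, on which $\log u_i=-\log n$. The ratio therefore tends to $n^{\sum b_i}$. By Stirling's formula, so does $C(b+s\mathbf 1)/C(s\mathbf 1)$. Finally, $F(s\mathbf 1)=C(s\mathbf 1)$ by the integer case. Thus $F(b)=C(b)$, which proves Eq.~\eqref{eq:dyson}.

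\end{document}
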